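\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\theta}{\vartheta}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\mathrm d}
\newcommand{\muB}{\mu^{\Box}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title[Identifiability with Unknown Noise Covariance]{Identifiability of Signal-plus-Noise Random Matrix Models with Unknown Noise Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
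We study the spectral distribution of the free deterministic equivalent of $(A+\Sigma^{1/2}Z)^*(A+\Sigma^{1/2}Z)$, where $Z$ is a $p\times d$ Ginibre matrix and both the signal $A$ and the noise covariance $\Sigma$ are unknown.
Among the parameters for which $AA^*$ commutes with $\Sigma$, this distribution determines $(A,\Sigma)$ up to rotation.
A parameter with scalar $\Sigma$ is determined up to rotation among all parameters.
In general the distribution depends only on $\det(I_p-xAA^*-y\Sigma)$, and we characterize when two such polynomials give the same distribution.
The polynomial is identifiable for every $A$ and almost every $\Sigma$.
It is identifiable at all parameters if and only if $d=1$ or $p\leq 3$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A family of probability measures is \emph{identifiable} if different parameters give different measures.
When a random matrix model is fitted to one observed spectrum, identifiability can hold only modulo the symmetries of the spectrum.
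The problem is to decide whether anything else is lost.

Let $Z$ be a $p\times d$ matrix of independent centered Gaussian variables of variance $1/d$.
Hayase \cite{hayase-id} solved this problem for the signal-plus-noise (SPN) model $(A+\sigma Z)^*(A+\sigma Z)$ with $p\geq d$:
the spectral distribution of its free deterministic equivalent determines $\sigma^2$ and the singular values of $A$.
In that theorem the noise is known to be white, so it carries one unknown number.

Here the whole covariance matrix of the noise is unknown.
We consider the \emph{correlated SPN model}
\[
W(\theta)=(A+\Sigma^{1/2}Z)^*(A+\Sigma^{1/2}Z),\qquad \theta=(A,\Sigma)\in\Theta_{p,d},
\]
where $\Theta_{p,d}$ consists of all $A\in M_{p,d}(\C)$ and all positive semidefinite $\Sigma\in M_p(\C)$.
The case $\Sigma=\sigma^2I_p$ is the SPN model, and the case $A=0$ is the compound Wishart model with a positive semidefinite parameter.
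We write $\muB(\theta)$ for the spectral distribution of the free deterministic equivalent of $W(\theta)$ (Definition~\ref{defn:fde}), and we put $H=AA^*$.
Objects attached to a second parameter $\tilde\theta=(\tilde A,\tilde\Sigma)$ carry a tilde.

We call $\theta$ \emph{commuting} if $H\Sigma=\Sigma H$.
In that case $(h_i,s_i)$, $i=1,\dots,p$, denote the joint eigenvalues of $(H,\Sigma)$.
Our first main theorem is the following.

\begin{thm}\label{thm:rotation}
Let $p,d\in\N$ and $\theta,\tilde\theta\in\Theta_{p,d}$. Assume one of the following conditions.
\begin{enumerate}
\item Both $\theta$ and $\tilde\theta$ are commuting.
\item $\Sigma$ is a scalar matrix, and $\tilde\theta$ is arbitrary.
\item $\theta$ is commuting, its joint eigenvalues $(h_i,s_i)$ with $h_i>0$ are distinct, and $\tilde\theta$ is arbitrary.
\end{enumerate}
Then
\[
\muB(\theta)=\muB(\tilde\theta)\iff
(\tilde A,\tilde\Sigma)=(UAV,\,U\Sigma U^*)\ \text{ for some unitaries $U,V$.}
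\]
\end{thm}

Hayase's theorem is the case in which $p\geq d$ and both covariances are scalar.
By (1), in the commuting model a single measure on the line determines the signal strengths, the noise variances, and the way they are paired.
By (2), whiteness of the noise need not be assumed, since it can be read from the measure.

Without commutativity, the natural object to identify is the polynomial
\[
P_\theta(x,y)=\det(I_p-xH-y\Sigma).
\]
It encodes the eigenvalues of all linear combinations of $H$ and $\Sigma$, and in particular the singular values of $A$ and the spectrum of $\Sigma$.
Let $F_\theta\in\C[x,y]$ be the irreducible factor of
\begin{equation}\label{eq:critical-poly}
(y-x)P_\theta+\frac{x^2}{d}\,\partial_xP_\theta
\end{equation}
which vanishes at the origin.
It is unique up to a constant, because the linear part of \eqref{eq:critical-poly} is $y-x$.
We also need an explicit genericity condition.

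\begin{defn}\label{defn:nonres}
An orthonormal basis of $\C^p$ is \emph{adapted} to $\theta$ if in this basis $\Sigma=\operatorname{diag}(s_1,\dots,s_p)$, and $H_{ij}=0$ whenever $i\neq j$ and $s_i=s_j$.
Such a basis always exists. Fix one and set
\[
h_i=H_{ii},\quad J=\{i\mid h_i>0\},\quad
k_i=\sum_{j:\,s_j\neq s_i}\frac{|H_{ij}|^2}{s_i-s_j},\quad r_i=\frac{h_i}{d}+k_i .
\]
We call $\theta$ \emph{non-resonant} if the pairs $(h_i,s_i)$, $i\in J$, are distinct and $\sum_{i\in J'}r_i\neq0$ for every nonempty $J'\subseteq J$.
\end{defn}

The list of pairs does not depend on the adapted basis.
If the pairs indexed by $J$ are distinct, the corresponding basis vectors are unique up to phases.
Hence non-resonance is a property of $\theta$ alone.

\begin{thm}\label{thm:general}
Let $p,d\in\N$.
\begin{enumerate}
\item For all $\theta,\tilde\theta\in\Theta_{p,d}$,
\[
\muB(\theta)=\muB(\tilde\theta)\iff F_\theta^{\,2}\text{ divides }P_\theta-P_{\tilde\theta}.
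\]
Moreover, $\muB(\theta)$ always determines $\Tr H$, $\Tr\Sigma$ and the operator norm $\|\Sigma\|$.
\item If $\theta$ is non-resonant, then for every $\tilde\theta\in\Theta_{p,d}$,
\begin{equation}\label{eq:P-ident}
\muB(\theta)=\muB(\tilde\theta)\iff P_\theta=P_{\tilde\theta}.
\end{equation}
For each $A$, the parameter $(A,\Sigma)$ is non-resonant for Lebesgue almost every $\Sigma$.
\item The equivalence \eqref{eq:P-ident} holds for all $\theta,\tilde\theta\in\Theta_{p,d}$ if and only if $d=1$ or $p\leq3$.
For every other $(p,d)$ there are two parameters with the same distribution whose signals have different ranks.
\end{enumerate}
\end{thm}

The result for commuting parameters persists in the large-dimensional limit, provided that the limiting joint spectrum is finite.
For a commuting $\theta$ put $\nu_\theta=d^{-1}\sum_{i=1}^p\delta_{(h_i,s_i)}$.
For $c>0$, let $\mathcal N_c$ be the set of finitely supported positive measures $\nu$ on $\{(h,s)\mid h,s\geq0\}$ with total mass $c$ and $\nu(\{h>0\})\leq1$.
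Since $\rank H\leq d$, we have $\nu_\theta\in\mathcal N_{p/d}$.
If $\theta_n$ are commuting parameters of any sizes, with bounded norms, and $\nu_{\theta_n}\to\nu\in\mathcal N_c$ weakly, then $\muB(\theta_n)$ converges to a measure $\muB(\nu)$ which depends only on $\nu$ (Corollary~\ref{cor:limit}).

\begin{thm}\label{thm:limit}
For each $c>0$, the map $\nu\mapsto\muB(\nu)$ is injective on $\mathcal N_c$.
\end{thm}

The number of atoms and their real weights are part of the unknown here.

The proofs have an analytic part and an algebraic part.
The analytic part expresses the inverse Cauchy transform of $\muB(\theta)$ through the curve $F_\theta=0$.
The algebraic part shows that the measure determines this curve.
We then read the parameters from certain points of the curve, and use the residue theorem to show that none of these points is missing.

\section{Related Works}

The closest result is the theorem of Hayase \cite{hayase-id} quoted above, which was motivated by the estimation method of \cite{hayase-cauchy}.
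Its proof removes the smaller of two scalar noises by the free deconvolution of Ryan and Debbah \cite{ryan}, and then compares a noisy model with a noiseless one.
Two covariance matrices need not be comparable, so we take a different route.
For $A=0$, the uniqueness of the population spectrum is classical; see for instance \cite{silverstein}.

The forward problem is well understood.
Dozier and Silverstein \cite{dozier} found the limiting spectral distribution for white noise.
Deterministic equivalents for noncentered matrices with a variance profile or with correlations are given in \cite{hachem,dumont}.
The commuting model and its large-dimensional limit are studied in \cite{zhou1,zhou2}.
Free deterministic equivalents are due to Speicher and Vargas \cite{speicher}.
Proposition~\ref{prop:K} below restates the known self-consistent equations in convenient variables.
The stationarity used in \eqref{eq:Phi-prime} is familiar from formulas for the mutual information, as in \cite{dumont}.

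On the inverse side, Ying \cite{ying} recovers a finitely supported spectrum numerically from an additive or multiplicative free convolution with one unknown noise parameter.
Landa et al.\ \cite{landa} treat low-rank signals under an unknown variance profile, working with the data matrix itself.
Bisi, Cunden, Hartarsky and Wagner \cite{bisi} classify the centered random matrices supported on Young diagrams which have the same limiting spectrum.
We know of no earlier identifiability theorem for $\muB$ in which a signal of unrestricted rank and the noise covariance are both unknown.
The last assertion of Theorem~\ref{thm:general}(2) is generic identifiability in the sense of \cite{allman}.

We borrow two classical ideas.
The separation of exact and logarithmic differentials by the order of their poles comes from Liouville's theory of integration in finite terms; see \cite{rosenlicht}.
The last step for Theorem~\ref{thm:rotation}(3) is an instance of the theorem of Motzkin and Taussky \cite{motzkin} that Hermitian matrices with property~L commute.

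\section{Preliminary}

\subsection{Freeness}

We refer to \cite{mingo} for free probability.
Throughout, $(\mathfrak A,\tau)$ is a unital C$^*$-algebra with a faithful tracial state, and $\Tr$ is the unnormalized trace of a matrix.

Let $\mu$ be a compactly supported probability measure on $\R$.
Its Cauchy transform $G_\mu(z)=\int(z-\lambda)^{-1}\mu(\dd\lambda)$ is invertible near $\infty$, with inverse
\[
K_\mu(y)=\frac1y+\sum_{n\geq1}\kappa_n y^{n-1}.
\]
The $\kappa_n$ are the free cumulants of $\mu$.
The first $n$ free cumulants and the first $n$ moments are polynomial functions of each other.
In particular, $K_\mu$ determines $\mu$.

We use the following equation for matrix-valued semicircular elements.

\begin{prop}[{\cite{helton}, \cite[Chapter~9]{mingo}}]\label{prop:dyson}
Let $X\in M_n(\C)\otimes\mathfrak A$ be a finite sum $\sum_j a_j\otimes X_j$, where the $a_j$ are Hermitian and the $X_j$ are free standard semicircular elements.
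Put $E=\mathrm{id}\otimes\tau$ and $\eta(b)=E[XbX]$.
If $b\in M_n(\C)$ has positive definite imaginary part, then $\mathcal G=E[(b-X)^{-1}]$ satisfies $(b-\eta(\mathcal G))\,\mathcal G=I_n$.
\end{prop}

\subsection{Random Matrix Models and Free Deterministic Equivalents}

\begin{defn}\label{defn:fde}
Let $C$ be a $p\times d$ matrix of $*$-free circular elements of $\mathfrak A$ with $\tau(C_{ij}^*C_{ij})=1/d$.
The \emph{free deterministic equivalent} of $W(\theta)$ is
\[
W^\Box(\theta)=(A+\Sigma^{1/2}C)^*(A+\Sigma^{1/2}C).
\]
Its distribution with respect to $d^{-1}\Tr\otimes\,\tau$ is denoted by $\muB(\theta)$.
\end{defn}

\begin{defn}
A \emph{potential} is a holomorphic germ at $(0,0)\in\C^2$ of one of the two forms
\[
L_\theta=-\frac1d\log P_\theta(x,y),\qquad
L_\nu=-\int\log(1-hx-sy)\,\nu(\dd h,\dd s),
\]
where $\theta\in\Theta_{p,d}$, $\nu\in\mathcal N_c$, and $\log1=0$.
\end{defn}

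If $\theta$ is commuting, then $L_\theta=L_{\nu_\theta}$.
Let $L$ be a potential.
By the implicit function theorem, the solutions near the origin of
\begin{equation}\label{eq:curve}
y=x+x^2\,\partial_xL(x,y)
\end{equation}
form the graph of a holomorphic germ $x=\chi(y)$, and
\begin{equation}\label{eq:chi}
\chi(y)=y-my^2+O(y^3),\qquad m:=\partial_xL(0,0).
\end{equation}
The germ $\chi$ is algebraic, because $\partial_xL$ is rational. We set
\[
K_L(y)=\frac1{\chi(y)}+(\partial_yL)(\chi(y),y).
\]
For $L=L_\theta$ we have $m=\Tr H/d$, and \eqref{eq:curve} says that \eqref{eq:critical-poly} vanishes.
Thus the polynomials which vanish on the graph of $\chi$ are exactly the multiples of $F_\theta$.
In particular, $F_\theta$ has positive degree in $x$.

\subsection{Algebraic Functions}\label{ssec:algebraic}

We recall some standard facts; see \cite{forster}.
A field generated over $\C(y)$ by finitely many algebraic germs, holomorphic at $y=0$, is the field of meromorphic functions on a compact connected Riemann surface.
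This surface has a \emph{base point} $o_*$, at which $y$ is a local coordinate and the generators are the given germs.
An identity between meromorphic functions or differentials which holds near $o_*$ holds everywhere.
The residues of a meromorphic differential sum to zero.

Suppose that $f,g$ generate the field and that $f$ is not constant. Then the following hold.
\begin{enumerate}
\item[(A1)] The number of zeros of $f$, counted with multiplicity, equals the degree of $g$ over $\C(f)$.
\item[(A2)] Let $\psi$ be a holomorphic germ at $0$. There is at most one zero of $f$ near which $g=\psi\circ f$, and such a zero is simple.
\end{enumerate}
Property (A2) holds because the map $(f,g)$ is injective outside a finite set.

\section{Identifiability}

\subsection{Identifiability of the Correlated SPN Model}

We first compute $K_\mu$ and prove two key lemmas.
The identifiability statements are deduced in Section~\ref{sssec:proof}, except for Theorem~\ref{thm:general}(3), which is proved in Section~\ref{ssec:non-ident}.

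\subsubsection{Analytic Part}

\begin{prop}\label{prop:K}
For $\theta\in\Theta_{p,d}$ and $\mu=\muB(\theta)$, we have $K_\mu=K_{L_\theta}$.
\end{prop}

\begin{proof}
Let $z=iR$ with $R>0$ large. We apply Proposition~\ref{prop:dyson} to
\[
X=\begin{bmatrix}0&C^*\Sigma^{1/2}\\ \Sigma^{1/2}C&0\end{bmatrix},\qquad
b=\begin{bmatrix}zI_d&-A^*\\-A&zI_p\end{bmatrix}.
\]
Write $\mathcal G_{11},\mathcal G_{22}$ for the diagonal blocks of $\mathcal G$.
The covariances of the entries of $C$ give
\[
\eta(\mathcal G)=\frac1d\begin{bmatrix}\Tr(\Sigma\mathcal G_{22})I_d&0\\0&\Tr(\mathcal G_{11})\Sigma\end{bmatrix}.
\]
The upper left block of $(b-X)^{-1}$ is $z(z^2-W^\Box(\theta))^{-1}$.
Hence $\Tr\mathcal G_{11}/d=zy$, where $y:=G_\mu(z^2)$.
Put $u=z-\Tr(\Sigma\mathcal G_{22})/d$ and $x=1/(zu)$.
Since $\|\mathcal G\|\leq1/R$, both $x$ and $y$ tend to $0$ as $R\to\infty$.
Now
\[
\mathcal G=\begin{bmatrix}uI_d&-A^*\\-A&z(I_p-y\Sigma)\end{bmatrix}^{-1}.
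\]
With $M=I_p-xH-y\Sigma$, the Schur complement formula gives
\[
\mathcal G_{22}=z^{-1}M^{-1},\qquad \mathcal G_{11}=u^{-1}I_d+u^{-2}A^*\mathcal G_{22}A.
\]
We substitute these into $y=\Tr\mathcal G_{11}/(dz)$ and into the definition of $u$, and obtain
\begin{align*}
y&=x+\frac{x^2}{d}\Tr(HM^{-1})=x+x^2\,\partial_xL_\theta(x,y),\\
z^2&=\frac1x+\frac1d\Tr(\Sigma M^{-1})=\frac1x+\partial_yL_\theta(x,y).
\end{align*}
The first equation says $x=\chi(y)$, and then the second says $K_\mu(y)=K_{L_\theta}(y)$.
As $R$ varies, $y=G_\mu(-R^2)$ covers an interval $(-\varepsilon,0)$. So the two germs agree.
\end{proof}

\begin{cor}\label{cor:limit}
Let $\nu\in\mathcal N_c$.
There is a unique compactly supported probability measure $\muB(\nu)$ with $K_{\muB(\nu)}=K_{L_\nu}$.
If $\theta_n\in\Theta_{p_n,d_n}$ are commuting, $\sup_n(\|A_n\|+\|\Sigma_n\|)<\infty$, and $\nu_{\theta_n}\to\nu$ weakly, then $\muB(\theta_n)\to\muB(\nu)$ weakly.
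\end{cor}

\begin{proof}
Such a sequence exists: take $d_n=n$, and give an atom of mass $\pi$ the multiplicity $\lfloor n\pi\rfloor$.
The condition $\nu(\{h>0\})\leq1$ ensures that the resulting diagonal matrix $H_n$ has rank at most $d_n$.

For any such sequence, $p_n/d_n\to c$.
Since $\|C\|=1+\sqrt{p/d}$, the supports of the $\muB(\theta_n)$ are uniformly bounded.
The Taylor coefficients of $L_{\theta_n}$ converge to those of $L_\nu$.
By solving \eqref{eq:curve} recursively, we see that each coefficient of $K_L$ is a polynomial in the Taylor coefficients of $L$.
By Proposition~\ref{prop:K}, the free cumulants of $\muB(\theta_n)$ therefore converge to the coefficients of $K_{L_\nu}$.
The method of moments completes the proof.
\end{proof}

In particular, $\muB(\theta)=\muB(\nu_\theta)$ for a commuting $\theta$.

\subsubsection{Algebraic Part}

The first key lemma splits the equality of two distributions into two separate equalities.

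\begin{lem}\label{lem:first}
Let $L,\tilde L$ be potentials. Then $K_L=K_{\tilde L}$ if and only if
\begin{equation}\label{eq:split}
\chi=\tilde\chi\qquad\text{and}\qquad L(\chi(y),y)=\tilde L(\chi(y),y).
\end{equation}
\end{lem}

\begin{proof}
The germ
\[
\Phi(y)=\frac{y}{\chi(y)}+\log\frac{\chi(y)}{y}+L(\chi(y),y)
\]
is holomorphic at $0$, and $\Phi(0)=1$. By \eqref{eq:curve},
\begin{equation}\label{eq:Phi-prime}
\Phi'=K_L-\frac1y+\chi'\cdot\Bigl(-\frac{y}{\chi^2}+\frac1\chi+\partial_xL(\chi,y)\Bigr)=K_L-\frac1y .
\end{equation}
Thus $K_L=K_{\tilde L}$ if and only if $\Phi=\tilde\Phi$. This shows that \eqref{eq:split} is sufficient.

Conversely, assume $\Phi=\tilde\Phi$ and put $f=y/\chi-y/\tilde\chi$.
A potential is a finite linear combination of logarithms of polynomials which equal $1$ at the origin.
Hence
\[
\dd f=\sum_j c_j\frac{\dd g_j}{g_j}
\]
for finitely many constants $c_j$ and nonzero elements $g_j$ of the field $\C(y,\chi,\tilde\chi)$.
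On the compact Riemann surface of this field, the right-hand side has at most simple poles.
A pole of $f$ would be a pole of $\dd f$ of order at least two.
So $f$ has no pole, and is constant.
By \eqref{eq:chi}, $f(0)=0$.
Therefore $\chi=\tilde\chi$, and $\Phi=\tilde\Phi$ reduces to the second equality in \eqref{eq:split}.
\end{proof}

\begin{cor}\label{cor:invariants}
Let $\theta,\tilde\theta\in\Theta_{p,d}$ and $\muB(\theta)=\muB(\tilde\theta)$. Then
\[
\Tr H=\Tr\tilde H,\qquad \Tr\Sigma=\Tr\tilde\Sigma,\qquad \|\Sigma\|=\|\tilde\Sigma\|.
\]
\end{cor}

\begin{proof}
By Proposition~\ref{prop:K} and Lemma~\ref{lem:first}, $\chi=\tilde\chi$.
So \eqref{eq:chi} gives $\Tr H=\Tr\tilde H$.
The constant term of $K_{L_\theta}$ is $(\Tr H+\Tr\Sigma)/d$, which gives the second equality.

For real $v>\|\Sigma\|$, put $N(v)=A^*(v-\Sigma)^{-1}A\geq0$ and
\[
Q(\xi,v)=v^p\xi^dP_\theta\Bigl(\frac1{\xi v},\frac1v\Bigr)=\det(v-\Sigma)\det(\xi-N(v)).
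\]
Under the substitution $x=1/(\xi v)$, $y=1/v$, equation \eqref{eq:curve} becomes
\[
\frac1d\Tr\bigl[(\xi-N(v))^{-1}\bigr]=1 .
\]
On $\xi>\|N(v)\|$ the left-hand side decreases from $\infty$ to $0$ with negative derivative.
Hence there is a unique solution $\xi(v)>\|N(v)\|$, and it is real analytic on $(\|\Sigma\|,\infty)$.
It satisfies $\xi(v)\geq1$, because $N(v)\geq 0$.
So $1/(v\xi(v))$ is small for large $v$, and equals $\chi(1/v)$ there.
The function $q(v)=Q(\xi(v),v)$ is also real analytic on $(\|\Sigma\|,\infty)$, and
\begin{equation}\label{eq:q}
0<q(v)\leq\det(v-\Sigma)\,\xi(v)^d .
\end{equation}
By \eqref{eq:split}, $\xi=\tilde\xi$ and $q=\tilde q$ for large $v$, and hence for all $v>\max(\|\Sigma\|,\|\tilde\Sigma\|)$.

Suppose that $\|\Sigma\|>\|\tilde\Sigma\|$, and let $v\downarrow\|\Sigma\|$.
Then $\xi(v)=\tilde\xi(v)$ stays bounded, so $q(v)\to0$ by \eqref{eq:q}.
But $\tilde q(v)\to\tilde q(\|\Sigma\|)>0$, a contradiction.
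By symmetry, the norms are equal.
\end{proof}

\subsubsection{Second Lemma}

Let $L$ be a potential, and let $\Gamma$ be the compact Riemann surface of $\C(y,\chi)$.
We write $x$ for the function on $\Gamma$ defined by $\chi$, and set
\[
t=x/y,\qquad v=1/y .
\]
These two functions also generate the field.
By Lemma~\ref{lem:first}, the triple $(\Gamma,t,v)$ is determined by $K_L$.
The algebraic curve \eqref{eq:curve} may be reducible, and $\Gamma$ describes only the component through the origin.
We have to control how much of the parameter is visible on this component.

We attach to $L$ a finite set $J$, weights $\pi_i>0$, and holomorphic germs
\begin{equation}\label{eq:lambda}
\lambda_i(t)=s_i+h_it+O(t^2),\qquad h_i>0\quad(i\in J).
\end{equation}

If $L=L_\nu$, then $J$ indexes the atoms $(h_i,s_i)$ of $\nu$ with $h_i>0$, and $\pi_i$ is the mass of the atom.
We put $\lambda_i(t)=s_i+h_it$ and $k_i=0$.

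If $L=L_\theta$, we use the notation of Definition~\ref{defn:nonres} and put $\pi_i=1/d$.
Since $H\geq0$, the rows and columns of $H$ outside $J$ vanish.
Let $H_J,\Sigma_J$ be the principal submatrices indexed by $J$.
By Rellich's theorem and the first order perturbation formula, the eigenvalues of $\Sigma_J+tH_J$ are given near $t=0$ by holomorphic germs of the form \eqref{eq:lambda}.
If the pairs $(h_i,s_i)$, $i\in J$, are distinct, the second order formula says that the coefficient of $t^2$ in $\lambda_i$ is $k_i$.
See \cite[Chapter~II, \S2 and \S6]{kato} for these facts.

In both cases we put $r_i=\pi_ih_i+k_i$, in agreement with Definition~\ref{defn:nonres}.
By antisymmetry $\sum_{i\in J}k_i=0$, so
\begin{equation}\label{eq:sum-r}
\sum_{i\in J}r_i=\sum_{i\in J}\pi_ih_i=m .
\end{equation}
In particular, $J$ is empty if and only if $m=0$.

The product $D(t,v)=\prod_{i\in J}(v-\lambda_i(t))$ is a polynomial. For $L=L_\theta$ it equals $\det(v-\Sigma_J-tH_J)$, and
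\begin{equation}\label{eq:factor}
P_\theta(x,y)=y^{|J|}D(x/y,1/y)\prod_{i\notin J}(1-s_iy).
\end{equation}
In both cases $y^{|J|}D$ takes the value $1$ at $o_*$, so $D$ does not vanish identically on $\Gamma$.
In the variables $(t,v)$ we have $x\partial_x=t\partial_t$, and \eqref{eq:curve} reads $1/t=1+t\partial_tL$.
Therefore, on the part of $\Gamma$ where $|t|$ is small,
\begin{equation}\label{eq:local}
1-t=\sum_{i\in J}\frac{\pi_i\,t^2\lambda_i'(t)}{v-\lambda_i(t)},
\end{equation}
and no denominator vanishes on an open set.

The following is the second key lemma.

\begin{lem}\label{lem:second}
Assume that $J\neq\emptyset$.
\begin{enumerate}
\item For each zero $o\in\Gamma$ of $t$ there is $i\in J$ such that $v=s_i+h_it+O(t^2)$ near $o$. We say that $i$ \emph{occurs} at $o$.
\item Assume in addition that the pairs $(h_i,s_i)$, $i\in J$, are distinct, and that $\sum_{i\in J'}r_i\neq0$ for every nonempty $J'\subseteq J$.
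Then $t$ has exactly $|J|$ zeros $o_i$, $i\in J$. They are simple, and
\begin{equation}\label{eq:expansion}
v=s_i+h_it+r_it^2+O(t^3)\qquad\text{near }o_i .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Near $o_*$ we have $t=1-my+O(y^2)$ with $m>0$, so $t$ is not constant.
Consider the meromorphic differential
\[
\omega=\frac{\dd v}{t^2}=-\frac{\dd y}{x^2}.
\]
We first examine the poles of $v$, that is, the points $o$ with $y(o)=0$.
If $x(o)=0$, then near $o$ the pair $(x,y)$ is a small solution of \eqref{eq:curve}.
Hence $x=\chi(y)$ near $o$, and $o=o_*$ by (A2).
There $t=1$, and \eqref{eq:chi} gives
\begin{equation}\label{eq:res-base}
\operatorname{Res}_{o_*}\omega=-2m .
\end{equation}
If $x(o)$ is nonzero or infinite, then $t(o)=\infty$ and $\omega$ is holomorphic at $o$.
Consequently $v$ is finite at every zero of $t$, and every pole of $\omega$ other than $o_*$ is a zero of $t$.

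(1) Let $t(o)=0$.
The left-hand side of \eqref{eq:local} equals $1$ at $o$.
So for some $i$ the meromorphic germ $t^2/(v-\lambda_i(t))$ does not vanish at $o$.
Its reciprocal
\[
w=\frac{v-\lambda_i(t)}{t^2}
\]
is then holomorphic at $o$. This proves (1).

(2) Since the pairs are distinct, exactly one index $i$ occurs at a given zero $o$.
With $w$ as above, \eqref{eq:local} becomes
\begin{equation}\label{eq:w}
w\bigl(1-t-\phi_i(t,w)\bigr)=\pi_i\lambda_i'(t),\qquad
\phi_i(t,w)=\sum_{j\neq i}\frac{\pi_j\,t^2\lambda_j'(t)}{\lambda_i(t)-\lambda_j(t)+t^2w}.
\end{equation}
For $j\neq i$, the germ $\lambda_i-\lambda_j$ vanishes at $0$ to order at most one.
Thus $\phi_i$ is holomorphic near $\{0\}\times\C$, and $\phi_i(0,w)=0$.
It follows that $w(o)=\pi_ih_i$.
By the implicit function theorem, the solutions of \eqref{eq:w} near $(0,\pi_ih_i)$ form the graph of a holomorphic germ $w_i(t)$, which depends only on $i$.
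Hence $v=\lambda_i(t)+t^2w_i(t)$ near $o$.
By (A2), the index $i$ occurs at no other zero, and $o$ is a simple zero.
The coefficient of $t^2$ in $v$ is $k_i+\pi_ih_i=r_i$.
This gives \eqref{eq:expansion} at $o$, and $\operatorname{Res}_o\omega=2r_i$.

It remains to show that every index occurs.
Let $J_0$ be the set of those which do.
By \eqref{eq:res-base} and the residue theorem, $\sum_{i\in J_0}r_i=m$.
By \eqref{eq:sum-r}, $\sum_{i\in J\setminus J_0}r_i=0$.
The assumption forces $J_0=J$.
\end{proof}

\subsubsection{Proof of Identifiability}\label{sssec:proof}

By Proposition~\ref{prop:K}, Corollary~\ref{cor:limit} and Lemma~\ref{lem:first}, two of our distributions are equal if and only if their potentials satisfy \eqref{eq:split}.
In that case they share $m$ and $(\Gamma,t,v)$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\muB(\nu)=\muB(\tilde\nu)$. We first show that $\nu=\tilde\nu$ on $\{h>0\}$.
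If $m=0$, both measures vanish there.
If $m>0$, Lemma~\ref{lem:second}(2) applies to both potentials, since distinct atoms are distinct pairs and $r_i=\pi_ih_i>0$.
So the atoms of either measure in $\{h>0\}$ correspond bijectively to the zeros of $t$.
The expansion \eqref{eq:expansion} at such a zero determines $s_i$, $h_i$ and $\pi_i=r_i/h_i$. This proves the claim.

Now $L_\nu-L_{\tilde\nu}$ depends only on $y$, so it vanishes by \eqref{eq:split}. Its derivative is
\[
\sum_{s>0}\frac{s}{1-sy}\,(\nu-\tilde\nu)(\{(0,s)\}).
\]
The terms have different poles, so $\nu$ and $\tilde\nu$ agree outside the origin.
Both have total mass $c$, and hence $\nu=\tilde\nu$.
\end{proof}

In the next proposition, no condition is imposed on the second parameter.

\begin{prop}\label{prop:nonres}
Let $\theta,\tilde\theta\in\Theta_{p,d}$. Assume that $\theta$ is non-resonant and $\muB(\theta)=\muB(\tilde\theta)$.
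Then $P_\theta=P_{\tilde\theta}$, and the lists $(h_i,s_i)_{i\in J}$ and $(\tilde h_j,\tilde s_j)_{j\in\tilde J}$ agree up to order.
\end{prop}

\begin{proof}
We show that the lists agree and that $D=\tilde D$.
If $m=0$, both lists are empty and $D=\tilde D=1$.
Let $m>0$ and $n=|J|$.
By Lemma~\ref{lem:second}(2) for $\theta$, the function $t$ has exactly $n$ zeros, all simple, with the expansions \eqref{eq:expansion}.
By Lemma~\ref{lem:second}(1) for $\tilde\theta$, each of the $n$ distinct pairs $(h_i,s_i)$ appears in the list of $\tilde\theta$.
That list has no further entry, because all its $\tilde h_j$ are positive and
\[
\sum_{j\in\tilde J}\tilde h_j=\Tr\tilde H=\Tr H=\sum_{i\in J}h_i .
\]
So the lists agree, and $|\tilde J|=n$.

By \eqref{eq:local}, the two polynomials
\[
(1-t)D+\frac{t^2}{d}\partial_tD,\qquad (1-t)\tilde D+\frac{t^2}{d}\partial_t\tilde D
\]
vanish on $\Gamma$.
Both have degree $n$ in $v$, with leading coefficient $1-t$.
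Their difference has degree less than $n$ in $v$, while $v$ has degree $n$ over $\C(t)$ by (A1).
Hence $\Delta=D-\tilde D$ satisfies
\[
(1-t)\Delta+\frac{t^2}{d}\partial_t\Delta=0\qquad\text{in }\C[t,v].
\]
If $\Delta\neq0$, its term of lowest order in $t$ is not cancelled on the left-hand side. So $D=\tilde D$.

Finally, $P_\theta$ and $P_{\tilde\theta}$ agree on the graph of $\chi$ by \eqref{eq:split}.
Their common factor $y^{|J|}D$ in \eqref{eq:factor} does not vanish there near the origin.
The remaining factors are polynomials in $y$ alone, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}\,(1) and (2)]
(1) Write $F=F_\theta$ and $\Delta=P_\theta-P_{\tilde\theta}$.
Assume that the distributions are equal.
By \eqref{eq:split}, $\Delta$ vanishes on the graph of $\chi=\tilde\chi$, so $\Delta=FB$ for a polynomial $B$.
The polynomial \eqref{eq:critical-poly} vanishes on this graph for both parameters.
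By subtraction, $\partial_x\Delta$ vanishes there, and so does $B\,\partial_xF$.
The polynomial $\partial_xF$ is nonzero and has smaller degree in $x$ than the irreducible polynomial $F$.
Hence $F$ divides $B$, and $F^2$ divides $\Delta$.

Conversely, if $F^2$ divides $\Delta$, then $\Delta$ and $\partial_x\Delta$ vanish on the graph of $\chi$.
So $\chi$ also solves \eqref{eq:curve} for $\tilde\theta$, and \eqref{eq:split} follows.
The last assertion of (1) is Corollary~\ref{cor:invariants}.

(2) The equivalence follows from Propositions~\ref{prop:K} and~\ref{prop:nonres}.
Fix $A$, and let $\Sigma$ have $p$ distinct eigenvalues.
For $a>0$, the pairs of $(A,a\Sigma)$ are distinct, and its numbers $r_i$ are $h_i/d+k_i/a$, where $h_i,k_i$ belong to $(A,\Sigma)$.
For a nonempty $J'\subseteq J$ we have $\sum_{i\in J'}h_i>0$, so $\sum_{i\in J'}(h_i/d+k_i/a)$ vanishes for at most one $a$.
Thus $(A,a\Sigma)$ is non-resonant for all but at most $2^p-1$ values of $a$.
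The exceptional set of covariances is semialgebraic, hence measurable, and the matrices with a repeated eigenvalue form a null set.
Integration in polar coordinates shows that the exceptional set is null.
The argument applies to the Lebesgue measure on Hermitian matrices as well as on real symmetric matrices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rotation}]
A rotation does not change $P_\theta$, so it does not change $\muB(\theta)$.
Conversely, let $\muB(\theta)=\muB(\tilde\theta)$.

(1) Theorem~\ref{thm:limit} gives $\nu_\theta=\nu_{\tilde\theta}$.
So there is a unitary $U$ with $\tilde H=UHU^*$ and $\tilde\Sigma=U\Sigma U^*$.
Since $\tilde A\tilde A^*=(UA)(UA)^*$, there is a unitary $V\in M_d(\C)$ with $\tilde A=UAV$.

(2) Let $\Sigma=\sigma^2I_p$.
By Corollary~\ref{cor:invariants}, $\|\tilde\Sigma\|=\sigma^2$ and $\Tr\tilde\Sigma=p\sigma^2$.
Hence $\tilde\Sigma=\sigma^2I_p$, and (1) applies.

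(3) A joint eigenbasis is adapted to $\theta$, and $r_i=h_i/d>0$ for $i\in J$. So $\theta$ is non-resonant.
By Proposition~\ref{prop:nonres}, $H$ and $\tilde H$ have the same eigenvalues, and in a basis adapted to $\tilde\theta$ we get
\[
\sum_{i,j}|\tilde H_{ij}|^2=\Tr\tilde H^2=\Tr H^2=\sum_{i\in J}h_i^2=\sum_j\tilde H_{jj}^2 .
\]
Thus $\tilde H$ is diagonal in this basis. So $\tilde\theta$ is commuting, and (1) applies.
\end{proof}

\subsection{Non-identifiable Parameters}\label{ssec:non-ident}

\begin{example}\label{ex:family}
Let $1\leq\ell\leq\min(d,p/2)$, and choose $b_1,\dots,b_\ell\geq0$ with
\[
\sum_{j=1}^\ell(1+b_j)=d .
\]
Put $s=d+1$, and let $e_1,\dots,e_p$ be the standard basis of $\C^p$.
Let the $j$-th column of $A$ be $e_{2j-1}+\sqrt{b_j}\,e_{2j}$ for $j\leq\ell$, and zero for $j>\ell$. Let
\[
\Sigma=sI_p-\sum_{j=1}^\ell(1+b_j)\,e_{2j}e_{2j}^* .
\]
Then $\rank A=\ell$ and $\Sigma$ is positive definite.
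We claim that, for $\theta=(A,\Sigma)$, the measure $\muB(\theta)$ depends neither on $\ell$ nor on the $b_j$.

We use the variables $t=x/y$, $v=1/y$ and $u=v-s$.
Computing $2\times2$ determinants, we find
\[
v^pP_\theta=u^{p-2\ell}\prod_{j=1}^\ell D_j,\qquad
D_j=u(u+1+b_j)-t(1+b_j)(u+1).
\]
On the curve $t=u/(u+1)$ we have $D_j=u^2$ and $-t\,\partial_tD_j=(1+b_j)u$. On this curve, therefore,
\[
1+t\,\partial_tL_\theta=1+\frac1d\sum_{j=1}^\ell\frac{1+b_j}{u}=1+\frac1u=\frac1t ,
\]
which is \eqref{eq:curve}. It follows that
\[
\chi(y)=\frac{y(1-sy)}{1-(s-1)y},\qquad P_\theta(\chi(y),y)=(1-sy)^p .
\]
Neither expression involves $\ell$ or the $b_j$. The claim follows from Proposition~\ref{prop:K} and Lemma~\ref{lem:first}.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:general}\,(3)]
If $d\geq2$ and $p\geq4$, we can take both $\ell=1$ and $\ell=2$ in Example~\ref{ex:family}.
The two polynomials differ, because $\deg P_\theta(x,0)=\rank A$.

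Conversely, suppose that $\muB(\theta)=\muB(\tilde\theta)$ and $\Delta=P_\theta-P_{\tilde\theta}\neq0$.
By part (1), $F_\theta^2$ divides $\Delta$, so $\deg_x\Delta\geq2$.
Since $\deg_xP_\theta\leq\rank H\leq d$, and likewise for $\tilde\theta$, we get $d\geq2$.
We also see that $H$ and $\tilde H$ are not both zero.
They have the same trace, so $m>0$.
By \eqref{eq:chi} the germ $\chi$ is not linear, and hence $F_\theta$ has total degree at least two.
Therefore $p\geq\deg\Delta\geq4$.
\end{proof}

\begin{rem}
The following hypotheses cannot be omitted.
\begin{enumerate}
\item For $d=\ell=2$ and $p\geq4$, the parameter in Example~\ref{ex:family} is commuting, and the pair $(1,s)$ is repeated. Its distribution is shared by a parameter with a signal of rank one.
So distinctness is needed in Theorem~\ref{thm:rotation}(3) and in Definition~\ref{defn:nonres}.
\item For $\ell=1$, $d\geq2$ and $p\geq4$, the two pairs indexed by $J$ are distinct, but $r_2=0$.
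So the condition on the sums in Definition~\ref{defn:nonres} is needed too.
\item Theorem~\ref{thm:limit} does not extend to all compactly supported $\nu$.
For $p=d\to\infty$, pure white noise has the same limit as a noiseless signal whose squared singular values follow the Marchenko--Pastur law.
\end{enumerate}
\end{rem}

\subsection{Identifiability from Finitely Many Moments}

In Theorems~\ref{thm:rotation} and~\ref{thm:general}, equality of the distributions can be replaced by equality of finitely many moments.
We do not claim that the following bound is optimal.

\begin{prop}
Let $\theta,\tilde\theta\in\Theta_{p,d}$.
If the first $2d(p+1)^2+1$ moments of $\muB(\theta)$ and $\muB(\tilde\theta)$ agree, then $\muB(\theta)=\muB(\tilde\theta)$.
\end{prop}

\begin{proof}
The polynomial \eqref{eq:critical-poly} has total degree at most $p+1$.
Its degree in $x$ is at most $d$, because $\deg_xP_\theta\leq d$ and the terms in $x^{d+1}$ cancel.
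The same bounds hold for $F_\theta$.
On $\Gamma$ we have
\[
K_{L_\theta}=\frac{P_\theta-d^{-1}x\,\partial_yP_\theta}{xP_\theta},
\]
a quotient of polynomials of degree at most $p+1$.
By B\'ezout's theorem, this function has at most $(p+1)^2$ poles on $\Gamma$, counted with multiplicity.
The same is true for $\tilde\theta$ on $\tilde\Gamma$.
The field $\C(y,\chi,\tilde\chi)$ has degree at most $d$ over each of $\C(y,\chi)$ and $\C(y,\tilde\chi)$.
So on its Riemann surface, $K_{L_\theta}-K_{L_{\tilde\theta}}$ has at most $2d(p+1)^2$ poles.
By assumption, this function vanishes at the base point to order at least $2d(p+1)^2+1$.
Hence it is zero, and Proposition~\ref{prop:K} completes the proof.
\end{proof}

\end{document}
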